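# The Capacity of Mass Lift: Every Speed-Up over Random Search Compounds in Generative Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative black-box optimizers find rare designs by repeatedly tilting a pretrained generator. Existing analyses derive fast convergence from assumed certificates or structural conditions. They leave open when acceleration is possible and how fast it can be. We answer both questions, in the minimax sense over generators, for every class of objectives and essentially arbitrary feedback.

Let $T^\star$ be the number of evaluations needed to reach a target of prior mass $\varepsilon$. First, any method that beats random selection on candidate pools of one fixed size, by any margin, yields an explicit acquisition function with $T^\star=O(\log(1/\varepsilon))$. Second, we determine all possible curves $\varepsilon\mapsto T^\star$ up to universal constants. In particular, polynomial acceleration is never optimal. Third, every class has a *mass-lift capacity* $C$ such that $T^\star\sim\log(1/\varepsilon)/C$ as $\varepsilon$ and then the failure probability tend to zero. Guided sampling with a fixed pool size attains every rate below $C$, and $C=0$ exactly when random selection is optimal on pools of every size.

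## 1 Introduction

**Optimization with a generative prior.** In molecular and materials design, a pretrained generator $p_0$ proposes valid candidates cheaply, while evaluating a candidate is expensive. If the designs of interest have prior mass $\varepsilon$, random search needs about $1/\varepsilon$ evaluations. Guided-diffusion black-box optimization (GDBO) tries to do better by tilting the generator toward a learned score after each round.

**Mass lift.** Adachi, Yang, Wang and Liu [1] attribute the gain to *mass lift*, the growth of the sampler's probability on near-optimal designs. They observe exponential, polynomial and constant-factor acceleration, and explain these through certificates on the score and the sampler. Their exponential bound takes a constant probability of progress per round as its premise. Their global score-learning bound needs fresh prior samples, and its constant deteriorates with the smallest prior atom. They give no lower bound for general algorithms.

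**Three questions.** When can mass be lifted using only the optimizer's own evaluations? Which convergence curves can occur? Is lifting mass the best use of an evaluation, and at what rate can it be done?

**Our contributions.** We answer these questions without assumptions on smoothness, convexity, covering numbers or the form of the noise.

1. Any advantage over random selection compounds to exponential acceleration (Theorem 3.1).
2. One quantity, the max-min logarithmic mass lift, gives the minimax complexity at every budget up to universal constants. This yields a complete list of the possible curves (Theorem 3.2).
3. The same quantity gives the exact optimal exponent, which guided sampling attains (Theorem 3.3). For bounded objectives in Gaussian noise, the exponent is a max-min mutual information rate, and there are exactly three asymptotic regimes (Corollary 3.4).

The main new tool is Lemma C.1. Suppose an algorithm finds a good design planted among $N$ candidates using $k$ evaluations. Run it instead on $N$ generated candidates with nothing planted. Unless it finds a good design anyway, its $k$ observations suffice to lift the mass of the unseen target by nearly $N/k$. Thus every optimizer that is fast for all generators can be converted into a mass-lifting one, with no first-order loss.

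## 2 Setup and background

Let $\mathcal X$ be any set of designs. An *instance* $\theta\in\Theta$ specifies a feedback law $P_\theta(\cdot\mid x)$ for each design, a target set $U_\theta$, and an acceptable set $G_\theta\supseteq U_\theta$. The main example is $\theta=(f,v)$, with $f$ in a class of objectives, $v\in\mathbb R$, and
$$U_\theta=\{f\ge v\},\qquad G_\theta=\{f\ge v-\gamma\},$$
for a fixed tolerance $\gamma\ge0$. A run *hits* if it evaluates a point of $G_\theta$. We write $b$ for the indicator of a hit, which the algorithm need not observe. Section 4.2 turns hits into recommendations.

Let $T^\star(\varepsilon,\delta)$ be the least $k\ge1$ with the following property. For every generator $p_0$, some randomized adaptive algorithm makes $k$ evaluations and hits with probability at least $1-\delta$ under every $\theta$ with $p_0(U_\theta)\ge\varepsilon$. Put $T^\star(\varepsilon)=T^\star(\varepsilon,1/4)$. Random search gives $T^\star(\varepsilon)\le3/\varepsilon$.

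Logarithms are natural, $\log_+=\max(\log,0)$, and $q(\phi)=\sum_xq(x)\phi(x)$.

### 2.1 Screening a candidate pool

An *$(N,k)$-screener* receives a pool $(z_1,\dots,z_N)$ and makes $k$ adaptive evaluations of its entries, with repeats allowed. It has *success $s$* if, for every $\theta$ and every pool containing a point of $U_\theta$, it hits with probability at least $s$. For $k\le N$, random selection has success $k/N$.

### 2.2 Tilting the generator

> **Algorithm 1 (GDBO template).** Set $a_1=0$. For $t=1,2,\dots$:
> 1. Define $q_t(x)\propto p_0(x)e^{a_t(x)}$.
> 2. Draw a pool of $N$ independent candidates from $q_t$.
> 3. Evaluate entries of the pool.
> 4. From these evaluations compute a positive *lift* $w_t$, and set $a_{t+1}=a_t+\log w_t$.

This follows the template of [1], with two differences. There are no prior-refresh samples, and step 3 is not restricted to top-$K$ selection.

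## 3 A minimax theory based on mass lift

### 3.1 Standing assumptions

- **(A1)** The class $\Theta$ is known and contains the true instance. Some $U_\theta$ is nonempty.
- **(A2)** Each evaluation of $x$ returns a fresh draw from $P_\theta(\cdot\mid x)$. These laws have densities $P_\theta(y\mid x)$ with respect to one measure $\lambda$, which is $\sigma$-finite or a counting measure. This covers exact values, Gaussian noise, noisy gradients and text feedback.
- **(A3)** As in [1], generators have finite support and only supported designs can be evaluated. Corollary 4.1 removes finiteness.

### 3.2 Every speed-up compounds

Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 3.1 (Compounding).** *Suppose an $(N,k)$-screener has success $s$, and let $\rho=k/N<1$. Let $\tau$ be the first round of Algorithm 1 that hits. The following hold for every generator and every $\theta$ with $p_0(U_\theta)\ge\varepsilon$. The algorithm need not know $\varepsilon$.*

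*(a) (Any advantage suffices.) Let $\rho<s<1$ and $\beta=\log\frac{s(1-\rho)}{\rho(1-s)}$. The replay score of Section 4.1 uses $Nk$ evaluations per round and gives*
$$\mathbb E\tau\le\frac{\log(1/\varepsilon)+\beta}{\mathrm{kl}(s\,\|\,\rho)}.$$

*(b) (No first-order loss.) Let $\kappa=\rho\log(2e/\rho)$, $B>0$ and $0<g<(s-\kappa e^B)B-\log2$. There is a choice of lifts for which step 3 is one run of the screener, so that a round uses $k$ evaluations, and*
$$\mathbb E\tau\le\frac{\log(1/\varepsilon)+B}{g}.$$

The proofs are in Appendices B and C.

**Interpretation.** For large $N/k$, the choice $e^B=1/(\kappa\log(1/\kappa))$ allows $g=s\log(N/k)-O(\log\log(N/k))$. A reliable one-time speed-up can therefore be collected again in every round. The proofs use the screener's guarantee only on pools drawn from $q_t$ with one entry replaced by a draw from $p_0(\cdot\mid U_\theta)$. For a particular generator, the screener needs to work only on such pools.

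### 3.3 All possible convergence curves

A *belief* $\pi$ is a finitely supported law of a pair $(\theta,X)$ with $X\in U_\theta$. Let $\pi_X$ be the law of $X$. A strategy makes $k$ evaluations in the support of $\pi_X$, without seeing $(\theta,X)$, and obtains a transcript $H=(x_j,y_j)_{j\le k}$. It then chooses a function $w_H$ with $0\le w_H\le e^B$ and $\pi_X(w_H)\le1$. Define the *lift modulus*
$$\Gamma(k,B)=\inf_\pi\ \sup_{\text{strategy},\,w}\ \mathbb E\big[\log w_H(X)+Bb\big]\in[0,2B].$$
This is the logarithmic mass lift that $k$ evaluations can guarantee against the hardest belief, with a bonus $B$ for a hit. It involves neither a generator nor $\varepsilon$.

Call $t:\{1,2,\dots\}\to[1,\infty)$ *admissible* if $t(n)\le n$ and both $t(n)$ and its *rate*
$$r(n)=\frac{\log(n/t(n))}{t(n)}$$
are nondecreasing. The rate is the logarithm of the speed-up over random search, per evaluation.

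**Theorem 3.2 (Complexity at every budget).**

*(a) For every class and every $\varepsilon\in(0,1]$, we have $e^{-10}K(\varepsilon)\le T^\star(\varepsilon)\le200K(\varepsilon)$, where*
$$K(\varepsilon)=\min\left\{\frac1\varepsilon,\ \inf_{k\ge1,\,B\ge1}\ k\,\frac{B+\log_+(1/(k\varepsilon))}{\Gamma(k,B)}\right\}.$$

*(b) For every class there is an admissible $t$ with $e^{-10}t(n)\le T^\star(1/n)\le3t(n)$ for all $n$.*

*(c) For every admissible $t$ there is a class with $\frac34t(n)\le T^\star(1/n)\le7t(n)$ for all $n$.*

The proof is in Appendix D. The constants are not optimized.

**Interpretation.** An admissible curve equals $n$ until its rate first becomes positive, and is $O(\log n)$ from then on. Hence no class has complexity of order $n/\log n$, of order $\log^2n$, or of order $n^a$ with $0<a<1$.

### 3.4 The mass-lift capacity

Define
$$C=\sup_{k\ge1,\,B\ge1}\frac{\Gamma(k,B)}{k}\in[0,\infty].$$

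**Theorem 3.3 (Capacity).** *Every class satisfies the following.*

*(a) For every $\delta\in(0,1)$,*
$$\frac{1-\delta}{C}\le\liminf_{\varepsilon\to0}\frac{T^\star(\varepsilon,\delta)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{T^\star(\varepsilon,\delta)}{\log(1/\varepsilon)}\le\frac1C .$$

*(b) For every $0<c<C$ there are $N$ and $a,\varepsilon_0>0$, depending only on $\Theta$ and $c$, with the following property. For every generator, Algorithm 1 can be run with pool size $N$ so that, whenever $\varepsilon\le\varepsilon_0$ and $p_0(U_\theta)\ge\varepsilon$, with probability at least $1-\varepsilon^a$, at least a fraction $a$ of its first $\lfloor\log(1/\varepsilon)/c\rfloor$ evaluations lie in $G_\theta$.*

*(c) $C=0$ if and only if no $(N,k)$-screener, for any $N$ and $k$, has success greater than $k/N$. In that case $T^\star(\varepsilon,\delta)\ge(1-\delta)\lfloor1/\varepsilon\rfloor$.*

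Say that the feedback has *envelope $M$* if there are functions $\bar P(y\mid x)\ge P_\theta(y\mid x)$, for all $\theta$, with $\int\bar P(y\mid x)\,d\lambda(y)\le M<\infty$. A finite alphabet has envelope equal to its size. Objectives in $[0,1]$ with $\mathcal N(0,\sigma^2)$ noise have envelope $1+1/(\sigma\sqrt{2\pi})$.

Call a belief *$\eta$-diffuse* if $\pi(x\in G_\theta)\le\eta$ for each fixed $x$ in the support of $\pi_X$. With $\inf\varnothing=\infty$, put
$$J_k(\eta)=\inf_{\pi\ \eta\text{-diffuse}}\ \sup_{k\text{-evaluation strategies}}I(X;H),\qquad J_k=\lim_{\eta\downarrow0}J_k(\eta).$$

**Corollary 3.4 (Three regimes).** *If the feedback has envelope $M$, then $C=\sup_kJ_k/k$, and exactly one row of the table applies.*

| Regime | Capacity | $T^\star(\varepsilon)$ |
|---|---|---|
| Prior mass is irrelevant | $C=\infty$ | $O(1)$ |
| Exponential acceleration | $0<C\le\log M$ | $\Theta(\log(1/\varepsilon))$ |
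| At most a constant-factor gain | $C=0$ | $\Theta(1/\varepsilon)$ |

Both results are proved in Appendix E.

**Discussion: the polynomial regime.** These statements hold at a fixed tolerance and uniformly over generators. They do not contradict the polynomial curves observed in [1]. They show that such a curve must come from a shrinking tolerance, a particular task, a short horizon or a suboptimal algorithm.

## 4 How the algorithmic components are obtained

### 4.1 The replay acquisition function

Part (a) of Theorem 3.1 uses the screener as a black box.

1. Record $k$ evaluations of each pool entry $Z_1,\dots,Z_N$. One each is enough if feedback is deterministic.
2. Draw a uniform position $I$ and a random seed for the screener.
3. To score a design $x$, replace $Z_I$ by $x$ and run the screener with that seed. Answer its $r$-th request for a position $i\ne I$ with the $r$-th record of $Z_i$.
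4. If it requests position $I$, stop and set $\phi_t(x)=1$. Otherwise set $\phi_t(x)=0$.

The acquisition function is $a_t=\beta\sum_{r<t}\phi_r$, up to an additive constant. It counts the rounds in which the screener would have chosen $x$ had $x$ been offered. Scoring a design needs no new evaluations and no likelihoods of $p_0$.

### 4.2 Sampling and the final recommendation

On a finite sample from $p_0$, every tilt can be sampled exactly. This removes the sampler certificate and the finite-domain assumption together.

**Corollary 4.1 (Simple regret).** *Let the feedback be $f(x)+\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and let $C_\gamma$ be the capacity at tolerance $\gamma$. Fix $0<c<C_\gamma$, $\gamma'>\gamma$ and $\delta\in(0,1)$. For all sufficiently small $\varepsilon$, there is an algorithm that draws $\lceil\log(4/\delta)/\varepsilon\rceil$ unlabeled samples from an arbitrary unknown $p_0$ and makes at most $\log(1/\varepsilon)/c$ evaluations. Whenever $p_0(f\ge v)\ge\varepsilon$, it returns $\widehat x$ with $f(\widehat x)\ge v-\gamma'$ with probability at least $1-\delta$.*

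Under the mass profile $p_0(f\ge f^\star-r)\gtrsim r^\alpha$ studied in [1], the simple regret after $T$ evaluations is therefore at most $\gamma'+O(e^{-cT/\alpha})$ with probability at least $1-\delta$.

### 4.3 Related work

**Generative and model-based optimization.** Hashimoto, Yadlowsky and Duchi [2] obtain linear convergence by multiplicative reweighting, assuming bounded VC dimension and disagreement coefficient. Awasthi et al. [3] assume that fitted generators cover a sequence of Gibbs targets. Like the certificates of [1], these are sufficient conditions. Dughmi, Haghifam and Kalayci [4] characterize the cost of not knowing the instance in generative search over binary classes.

**Gaps and boosting.** The weak-to-strong principle is due to Schapire [5]. The exchangeability argument behind the replay score descends from Clarkson's reweighting [6] and from inference dimension [7], which [8] applies to optimization. Gaps between logarithmic and linear cost are known for deterministic decision trees [9] and binary active learning [10]. The results in [6–10] rest on combinatorial parameters of a particular feedback model. Ours start from an arbitrary randomized algorithm, allow arbitrary feedback, and determine the leading constant.

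**Information-based complexity.** General bounds based on the decision-estimation coefficient differ by an estimation term [11]. Chen et al. [12] reduce the gap to a polynomial one for convex classes. We obtain a constant gap for every class, but for a different problem, since the algorithm must succeed for all generators. We borrow the information budget about the optimum from [13], and the passage from Bayesian bounds to exponential weights from [14, 15]. Lemma C.1 combines a change of measure, related to the reference runs in [12], with a sample-compression union bound [16].

## 5 Examples

**A four-point certificate.** Consider strictly unimodal objectives on a line, evaluated exactly. Given four distinct points, evaluate the middle two and then the outer neighbor of the better one. Given fewer, evaluate them all. This $(4,3)$-screener has success $1>3/4$, so $C>0$.

**A noisy cliff.** On $\mathbb Z$, let $f_\theta$ equal $1/2$ to the left of $\theta$, $1$ at $\theta$ and $0$ to the right. Take $U_\theta=G_\theta=\{\theta\}$ and Gaussian noise. Under a diffuse belief, evaluating the median sends a nearly uniform input from $\{0,1/2\}$ through the noise. Conversely, $I(X;H)\le\sum_jI(f_\theta(x_j);y_j)$, and the input $1$ has vanishing probability. So $C$ is the Shannon capacity of this binary-input channel, as in noisy binary search [17].

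**The factor $1-\delta$ is needed.** Take two lines, each with its own cliff, and exact evaluations. Only one cliff carries the peak. Guessing the line gives $T^\star(\varepsilon,1/2)\le\log_2(1/\varepsilon)+1$. Now let the two cliffs be independent and uniform on a long interval, and let the peak's line be uniform. Then $k$ evaluations reveal at most $k+o(1)$ bits about the two cliffs together, and each cliff is $X$ with probability $1/2$. Thus $C\le\frac12\log2$, and the lower bound in Theorem 3.3(a) is attained at $\delta=1/2$.

## 6 Conclusion

Uniformly over generators, mass lift is necessary as well as sufficient for acceleration. It determines the complexity at every budget up to universal constants, and it determines the optimal exponent exactly.

The main limitation is computational, since we count evaluations only. The replay score is explicit, but the lifts that attain capacity come from a minimax theorem, and the formula for $C$ involves a supremum over $k$. Corollary 4.1 uses order $1/\varepsilon$ unlabeled draws, and we do not prove that a particular diffusion fine-tuning loss can avoid this. Our lower bounds concern the worst generator, so a given generator may be easier.

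# Appendix

## A Lift rules

Fix a generator $p_0$ with support $\mathcal X_0$. Let $\Theta_0=\{\theta:p_0(U_\theta)>0\}$ and $\mu_\theta=p_0(\cdot\mid U_\theta)$.

A *$(k,B,g)$-lift rule*, with $B,g>0$, assigns a procedure to each law $q$ with support $\mathcal X_0$. The procedure makes $k$ evaluations in $\mathcal X_0$ and returns $w:\mathcal X_0\to[e^{-A},e^{B+1}]$ such that $q(w)\le1$ and
$$\mathbb E_\theta\big[\mu_\theta(\log w)+Bb\big]\ge g\qquad\text{for all }\theta\in\Theta_0.\tag{A.1}$$
In every construction below, the constant $A\ge0$ is independent of $q$ and $p_0$.

We iterate a lift rule by setting $q_1=p_0$ and $q_{t+1}\propto q_tw_t$. Let $b_t$ indicate a hit in round $t$, and let $\tau$ be the first $t$ with $b_t=1$.

**Lemma A.1 (From lifts to hits).** *Suppose $p_0(U_\theta)\ge\varepsilon$.*

*(i) $\mathbb E\tau\le(\log(1/\varepsilon)+B)/g$.*

*(ii) If $D=gR-\log(1/\varepsilon)>0$ and $\Delta=A+2B+1$, then*
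$$\Pr\Big(\sum_{t\le R}b_t<\frac D{2B}\Big)\le\exp\Big(-\frac{D^2}{2R\Delta^2}\Big).$$

*(iii) Let $u=\log_+(1/(k\varepsilon))$. There is an algorithm, not depending on $\theta$, that hits with probability at least $3/4$ using $4k\lceil8(u+2B+1)/g\rceil$ evaluations.*

*Proof.* Put $S_t=\sum_{r\le t}\mu_\theta(\log w_r)$. Since $q_t(w_t)\le1$, we have $q_{t+1}\ge q_tw_t$ pointwise. Jensen's inequality gives
$$1\ge q_{t+1}(U_\theta)\ge p_0(U_\theta)\,\mu_\theta\Big(\prod_{r\le t}w_r\Big)\ge\varepsilon e^{S_t}.\tag{A.2}$$
By (A.1), $S_t+B\sum_{r\le t}b_r-gt$ is a submartingale. Its increments lie in an interval of length $\Delta$.

(i) Optional stopping and (A.2) give $g\,\mathbb E\min(\tau,R)\le\log(1/\varepsilon)+B$. Let $R\to\infty$.

(ii) By (A.2), on the stated event the submartingale is below $-D/2$ at time $R$. Apply the Azuma–Hoeffding inequality.

(iii) Let $\tau'$ be the first $t\ge1$ with $b_t=1$ or $S_t\ge u$. For $t\le\tau'$ we have $S_t\le u+B+1$. Optional stopping therefore gives $\mathbb E\tau'\le(u+2B+1)/g$.

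Run $R=\lceil8(u+2B+1)/g\rceil$ rounds, so that $\Pr(\tau'>R)\le1/8$. After each round $t$, also evaluate $3k$ independent draws from $q_{t+1}$ and ignore their feedback. If $S_{\tau'}\ge u$, then (A.2) gives $q_{\tau'+1}(U_\theta)\ge1/k$. The extra draws after round $\tau'$ then miss with probability at most $e^{-3}<1/8$. ∎

**Lemma A.2 (Minimax).** *Consider procedures that make $k$ evaluations in $\mathcal X_0$ and return an element $w$ of a fixed finite set, with real payoff $v_\theta(x_{1:k},w)$. Suppose that, for each finitely supported law on $\Theta_0$, some procedure has mean payoff at least $g$. Then one procedure has mean payoff at least $g$ under every $\theta\in\Theta_0$. The same holds among the procedures that share a fixed evaluation strategy.*

*Proof.* Let $\sigma_j(x_{1:j};y_{1:j-1})$ be the probability of requesting $x_{1:j}$ when fed the answers $y_{1:j-1}$. Define $\sigma_{k+1}(x_{1:k},w;y_{1:k})$ in the same way, and put $\sigma_0=1$. These functions are nonnegative, and summing $\sigma_j$ over its last choice gives $\sigma_{j-1}$. Conversely, any such system defines a procedure through the ratios $\sigma_j/\sigma_{j-1}$.

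By (A2), each $L^\infty(\lambda^{\otimes j})$ is the dual of $L^1(\lambda^{\otimes j})$. The constraints are weak-\* closed, so by Banach–Alaoglu the systems form a convex weak-\* compact set. Fixing $\sigma_1,\dots,\sigma_k$ gives a closed convex subset. The mean payoff
$$\sum_{x_{1:k},w}v_\theta(x_{1:k},w)\int\sigma_{k+1}(x_{1:k},w;y_{1:k})\prod_jP_\theta(y_j\mid x_j)\,d\lambda^{\otimes k}$$
is affine and weak-\* continuous.

The minimax theorem [18] states that $\max\min=\min\max$ for a separately affine, separately continuous function on a product of compact convex sets. Hence, for each finite subset of $\Theta_0$, some system has payoff at least $g$ on that subset. The finite intersection property completes the proof. ∎

The lifts allowed in (A.1) form a compact set. Rounding them to a finite net changes $\log w$ uniformly by as little as we wish. Consequently, **to construct a $(k,B,g)$-lift rule it suffices to achieve (A.1) with some fixed $g'>g$, on average over an arbitrary known finitely supported law of $\theta$.**

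## B The replay score

*Proof of Theorem 3.1(a).* Fix $q$ and $\theta$, and let $\phi$ be the function built in Section 4.1. For each $x$, the replay has the law of a genuine run on the pool with $x$ in position $I$, stopped at its first request for that position.

First take $x\sim q$. The modified pool is i.i.d. and independent of $I$. A genuine run on it requests at most $k$ positions, and these are independent of $I$. Hence $\mathbb E\,q(\phi)\le\rho$.

Next take $x\sim\mu_\theta$. The modified pool contains a target, so a genuine run hits with probability at least $s$. A run that hits either requests position $I$ or evaluates an acceptable $Z_i$. In the second case the round itself has hit. Hence $\mathbb E[\mu_\theta(\phi)+b]\ge s$.

Set $w=e^{\beta\phi}/q(e^{\beta\phi})$, so that $q(w)=1$ and $|\log w|\le\beta$. By Jensen's inequality,
$$\mathbb E[\mu_\theta(\log w)+\beta b]\ge\beta s-\log(1-\rho+\rho e^\beta)=\mathrm{kl}(s\,\|\,\rho).$$
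This is an $(Nk,\beta,\mathrm{kl}(s\|\rho))$-lift rule. Apply Lemma A.1(i). ∎

## C From planted pools to mass lift

Fix an $(N,k)$-screener with $k<N$, a belief $\pi$, and a finitely supported law $q$ whose support contains that of $\pi_X$. Draw $(\theta,X)\sim\pi$ and run the screener in one of two experiments.

- **Planted.** The position $I$ is uniform, $Z_I=X$, and the other entries are independent draws from $q$.
- **Free.** All $N$ entries are independent draws from $q$, independent of $(\theta,X)$.

Recall that $\rho=k/N$ and $\kappa=\rho\log(2e/\rho)$.

**Lemma C.1 (Planted-pool lemma).** *Suppose the planted experiment hits with probability at least $s$. For every $B>0$ there are functions $w_h$, indexed by transcripts, with $\frac12\le w_h\le\frac12e^B$ and $q(w_h)\le1$, such that in the free experiment*
$$\mathbb E[\log w_H(X)+Bb]\ge(s-\kappa e^B)B-\log2 .$$

*Proof.* All expectations refer to the free experiment.

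**Step 1: change of measure.** For a transcript $h=(x_j,y_j)_{j\le k}$, define
$$m_h(x)=\sum_\theta\pi(\theta,x)\prod_{j\le k}P_\theta(y_j\mid x_j)\mathbf 1\{x_j\notin G_\theta\},\qquad m_h=\sum_xm_h(x),\qquad L_h(x)=\frac{m_h(x)}{m_h\,q(x)}.$$
Set $L_h=0$ if $m_h=0$. Otherwise $q(L_h)=1$. Note that $L_h$ does not depend on the order of the pairs in $h$.

Let $\sigma$ be the probability that the screener requests a given sequence of positions, when handed the pool $z$ and fed a given sequence of answers. Let $h$ be the resulting transcript. On the event $b=0$:

- In the free experiment, the joint density of the pool, the positions, the answers and $X=x$ is $q^{\otimes N}(z)\,\sigma\,m_h\cdot q(x)L_h(x)$.
- In the planted experiment, the joint density of the pool, the positions, the answers and $I=i$ is
$$\frac1N\prod_{l\ne i}q(z_l)\,\sigma\,m_h(z_i)=q^{\otimes N}(z)\,\sigma\,m_h\cdot\frac{L_h(z_i)}N .$$

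The first formula shows that, given $H$ and $b=0$, the law of $X$ in the free experiment is $qL_H$. Sum the first formula over $x$ and the second over $i$. The planted miss probability is at most $1-s$, so comparing the two sums gives
$$\mathbb E\Big[(1-b)\sum_{i\le N}L_H(Z_i)\Big]\le(1-s)N.\tag{C.1}$$

**Step 2: from the pool to the population.** The transcript may depend on all the pool entries, including unevaluated ones. So the sum in (C.1) is not an independent sample of $L_H$. We handle this with a union bound over the possible allocations of evaluations.

Put $\Lambda=(e^B-1)/2$ and
$$\Phi(h)=\Lambda\,q\big(1-e^{-L_h/\Lambda}\big)\in[0,1].$$
Realize the free experiment with a table whose rows $(Z_i,Y_{i,1},\dots,Y_{i,k})$ are i.i.d. given $\theta$. The $r$-th request for position $i$ returns $Y_{i,r}$.

Fix a vector $n\in\mathbb Z_{\ge0}^N$ with sum $k$. Let $h(n)$ consist of the first $n_i$ evaluations of each row $i$. Let $b(n)$ indicate that $h(n)$ contains an acceptable design. Fix a set $O(n)$ of exactly $N-k$ positions with $n_i=0$, and define
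$$V_n=\frac{1-b(n)}{\Lambda}\Big[(N-k)\Phi(h(n))-\sum_{i\in O(n)}L_{h(n)}(Z_i)\Big].$$
Condition on $\theta$ and on the rows with $n_i>0$. This fixes $h(n)$ and $b(n)$, while the entries indexed by $O(n)$ remain i.i.d. from $q$. If $b(n)=1$, then $V_n=0$. Otherwise, with $\Phi=\Phi(h(n))$, the conditional mean of $e^{V_n}$ is
$$e^{(N-k)\Phi/\Lambda}(1-\Phi/\Lambda)^{N-k}\le1 .$$
There are $\binom{N+k-1}{k}\le(2eN/k)^k=e^{N\kappa}$ vectors $n$. Therefore
$$\mathbb E\max_nV_n\le\log\sum_n\mathbb Ee^{V_n}\le N\kappa .$$
The actual transcript is a reordering of $h(n)$ for the realized vector of counts. Using this vector, $L_H\ge0$ and (C.1), we get
$$(N-k)\,\mathbb E[(1-b)\Phi(H)]\le(1-s)N+\Lambda N\kappa .$$
Since $\Phi\le1$, $\rho\le\kappa$ and $1+\Lambda\le e^B$, it follows that
$$\mathbb E[(1-b)\Phi(H)]\le1-s+\rho+\Lambda\kappa\le1-s+\kappa e^B.\tag{C.2}$$

**Step 3: the lift.** Put $w_h=\frac12\min\{1+L_h,e^B\}$. It has the stated range and satisfies $q(w_h)\le1$. For $v\ge0$,
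$$v\log\min\{1+v,e^B\}\ \ge\ Bv\min\Big\{1,\frac v{2\Lambda}\Big\}\ \ge\ B\big[v-\Lambda(1-e^{-v/\Lambda})\big].$$
The first inequality is concavity of $\log(1+v)$ on $[0,2\Lambda]$. The second uses $1-e^{-z}\ge\max\{0,z-z^2/2\}$ for $z\ge0$.

Substitute $v=L_H(x)$ and average over $x\sim q$. By Step 1 and (C.2),
$$\mathbb E[(1-b)\log(2w_H(X))]\ge B\,\mathbb E[(1-b)(1-\Phi(H))]\ge B\,(s-\kappa e^B-\mathbb Eb).$$
Finally, $b\log(2w_H(X))\ge0$. Adding this term and $B\,\mathbb Eb$ proves the lemma. ∎

*Proof of Theorem 3.1(b).* Fix $q$ with support $\mathcal X_0$. Fix the evaluation strategy that draws a pool from $q$ and runs the screener. Given a finitely supported law on $\Theta_0$, form a belief by drawing $X\sim\mu_\theta$. The planted experiment hits with probability at least $s$, because its pool contains $X\in U_\theta$.

In the free experiment, $X$ is independent of $H$ given $\theta$. Hence $\mathbb E\log w_H(X)=\mathbb E\,\mu_\theta(\log w_H)$. Lemmas C.1 and A.2 give a $(k,B,g)$-lift rule with this evaluation strategy and $A=\log2$. Apply Lemma A.1(i). ∎

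## D Complexity at every budget

**Lemma D.1.**

*(i) If $0<g<\Gamma(k,B)$, then every generator has a $(k,B,g)$-lift rule.*

*(ii) Let $k=T^\star(\varepsilon,\delta)$ and $N=\lfloor1/\varepsilon\rfloor$. There is an $(N,k)$-screener with success $1-\delta$. If $k<N$, then $\Gamma(k,B)\ge(1-\delta-\kappa e^B)B-\log2$ for every $B>0$.*

*Proof.* (i) Choose $g'\in(g,\Gamma(k,B))$ and $\alpha\in(0,1)$ with $g'+\log(1-\alpha)>g$. Given $q$ and a finitely supported law on $\Theta_0$, form the belief with $X\sim\mu_\theta$. By the definition of $\Gamma$, some strategy and some $w_H$ have value at least $g'$. Extend $w_H$ by zero to $\mathcal X_0$, and put
$$\ell=\pi_X/q,\qquad w'_H=\alpha+(1-\alpha)\min\{\ell,e\}\,w_H .$$
Then $q(w'_H)\le1$ and $\alpha\le w'_H\le e^{B+1}$. Since $z\log\min\{z,e\}\ge z-1$ for $z\ge0$, we have $\mathbb E\log\min\{\ell(X),e\}\ge q(\ell-1)=0$. So $w'_H$ has value at least $g'+\log(1-\alpha)>g$. Apply Lemma A.2.

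(ii) The empirical law of a pool containing a target gives $U_\theta$ mass at least $1/N\ge\varepsilon$. Running the algorithm for this generator defines the screener. For an arbitrary belief, apply Lemma C.1 with $q=\pi_X$. The free experiment is then a strategy allowed in the definition of $\Gamma$. ∎

*Proof of Theorem 3.2(a).* For the upper bound, let $B\ge1$ and $\Gamma=\Gamma(k,B)>0$. Apply Lemmas D.1(i) and A.1(iii) with $g=\Gamma/2$. Since $\Gamma\le2B$, the number of evaluations is at most
$$4k\Big(\frac{48(u+B)}\Gamma+1\Big)\le\frac{200k(u+B)}\Gamma .$$
Together with $T^\star(\varepsilon)\le3/\varepsilon$, this gives $T^\star(\varepsilon)\le200K(\varepsilon)$.

For the lower bound, put $k=T^\star(\varepsilon)$ and $u=\log(1/(k\varepsilon))$. If $u<10$, then $K(\varepsilon)\le1/\varepsilon\le e^{10}k$.

Suppose $u\ge10$. With $N=\lfloor1/\varepsilon\rfloor$ we have $e^{-u}\le\rho\le2e^{-u}$. Hence $\kappa e^{u/2}\le2(u+2)e^{-u/2}\le1/4$. Lemma D.1(ii) gives
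$$\Gamma(k,u/2)\ge u/4-\log2\ge u/6,$$
and so $K(\varepsilon)\le9k$. ∎

Inserting the last display into the upper bound gives a compounding inequality. If $k=T^\star(\varepsilon)$ and $u=\log(1/(k\varepsilon))\ge10$, then
$$T^\star(\varepsilon')\le1800\,k\,\frac{\log(1/(k\varepsilon'))}{u}\qquad\text{for all }\varepsilon'\le\varepsilon.\tag{D.1}$$

*Proof of Theorem 3.2(b).* Let $t_0(n)=\min\{T^\star(1/n),n\}$, and let $r_0(n)\ge0$ be its rate. The function $t_0$ is nondecreasing, and $T^\star(1/n)\le3t_0(n)$. For $r\ge0$, let $F_r(n)\in(0,n]$ solve $ye^{ry}=n$. Thus $F_{r_0(m)}(m)=t_0(m)$. Define
$$t(n)=\sup_{m\ge1}F_{r_0(m)}(\min\{n,m\}).$$
Then $t$ is nondecreasing and $t_0(n)\le t(n)\le n$.

As a function of $n$, the $m$-th term has rate $r_0(m)$ for $n\le m$ and increasing rate afterwards. The map $y\mapsto\log(n/y)/y$ is continuous and decreasing on $(0,n]$. So the rate of $t$ is the infimum of these rates, and is nondecreasing. Hence $t$ is admissible.

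It remains to bound every term by $e^{10}k$, where $k=T^\star(1/n)$. Terms with $m\le n$ equal $t_0(m)\le k$. Put $u=\log(n/k)$. If $u<10$, every term is at most $n\le e^{10}k$.

Suppose then that $u\ge10$, $m>n$ and $F_{r_0(m)}(n)>e^{10}k$. It follows that $r_0(m)\le u/(e^{10}k)$ and that $y=t_0(m)/k$ exceeds $e^{10}$. Also $\log(m/k)=r_0(m)ky+\log y$. Now (D.1) gives
$$y\le\frac{1800\log(m/k)}u\le1800e^{-10}y+180\log y<y,$$
a contradiction. ∎

*Proof of Theorem 3.2(c).* The construction uses side information as feedback. Let $\mathcal X$ be a disjoint union of blocks $\mathcal X_m$ of sizes $m=1,2,\dots$. An instance is a point $\theta$, with $U_\theta=G_\theta=\{\theta\}$. If $\theta\in\mathcal X_m$, every evaluation returns a random subset of $\mathcal X_m$. This subset contains $\theta$, and contains each other point independently with probability $e^{-r(m)}$, where $r$ is the rate of $t$.

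For the upper bound, suppose $p_0(\theta)\ge1/n$. At most $j=\min\{n,m\}$ points of $\mathcal X_m$ have prior mass at least $1/n$. Make $\lceil t(n)\rceil$ evaluations, and keep those points that lie in every returned set. The expected number of wrong survivors is at most
$$je^{-r(m)t(n)}\le je^{-r(j)t(j)}=t(j)\le t(n).$$
By Markov's inequality, evaluating up to $\lfloor4t(n)\rfloor+1$ survivors hits with probability at least $3/4$. The total cost is at most $5t(n)+2\le7t(n)$.

For the lower bound, let both $p_0$ and $\theta$ be uniform on $\mathcal X_n$, and consider $k\le t(n)$ evaluations. The feedback does not depend on the evaluated design, so we may reveal all $k$ sets in advance. Given these sets, $\theta$ is uniform on their intersection. The intersection has size $1+W$, where $W\sim\mathrm{Bin}(n-1,p)$ and $p=e^{-kr(n)}\ge t(n)/n$. The hit probability is at most
$$k\,\mathbb E\frac1{1+W}\le\frac k{np}\le\frac k{t(n)}.$$
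Therefore $T^\star(1/n)\ge\frac34t(n)$. ∎

## E Capacity and simple regret

*Proof of Theorem 3.3.* We first record a consequence of Lemma A.1(ii). Suppose every generator has a $(k,B,g)$-lift rule with $g>ck$, where $c>0$. Run $R=\lfloor\log(1/\varepsilon)/(ck)\rfloor$ rounds. For small $\varepsilon$ we have $D\ge(g-ck)R/2$, and therefore
$$\Pr\Big(\sum_{t\le R}b_t<\frac{(g-ck)R}{4B}\Big)\le\exp\Big(-\frac{(g-ck)^2R}{8\Delta^2}\Big).\tag{E.1}$$

(a) For every $0<c<C$, Lemma D.1(i) supplies such lift rules. Thus (E.1) proves the upper bound.

For the lower bound, we may assume that $C<\infty$ and that the lower limit $\ell$ is finite. Take a sequence $\varepsilon\to0$ along which $k=T^\star(\varepsilon,\delta)=(\ell+o(1))\log(1/\varepsilon)$. With $N=\lfloor1/\varepsilon\rfloor$, we have $\kappa=O(\varepsilon\log^2(1/\varepsilon))$. Fix $\eta\in(0,1)$ and put $B=(1-\eta)\log(1/\varepsilon)$, so that $\kappa e^B\to0$. Lemma D.1(ii) gives
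$$Ck\ge\Gamma(k,B)\ge\big((1-\delta)(1-\eta)-o(1)\big)\log(1/\varepsilon).$$
Hence $C\ell\ge(1-\delta)(1-\eta)$. Let $\eta\to0$.

(b) Choose $c'\in(c,C)$ and $\delta,\eta\in(0,1)$ with $(1-\delta)(1-\eta)c'>c$. By (a) and Lemma D.1(ii), for all large $N$ there is an $(N,k)$-screener with success $1-\delta$ and $k\le(\log N)/c'$. Put $B=(1-\eta)\log N$. The lift rule constructed for Theorem 3.1(b) can then be taken with
$$g=\big((1-\delta)(1-\eta)-o(1)\big)\log N .$$
Fix $N$ so large that $g>ck$. Iterating this rule is Algorithm 1 with pool size $N$. Each round with $b_t=1$ contains an acceptable evaluation, so (E.1) gives the claim for small enough $a$ and $\varepsilon_0$.

(c) Suppose a screener has success $s>k/N$. We may decrease $s$ so that $k/N<s<1$. Theorem 3.1(a) and Markov's inequality give $T^\star(\varepsilon)=O(\log(1/\varepsilon))$, so $C>0$ by (a). Conversely, if $C>0$, then (a) and Lemma D.1(ii) give screeners with success $3/4$ and $k=O(\log N)$. Finally, if $C=0$, the screener in Lemma D.1(ii) must satisfy $1-\delta\le k/N$. ∎

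*Proof of Corollary 3.4.* Fix a belief and a $k$-evaluation strategy. Under every instance, the density of the transcript is at most
$$\bar p(h)=\sigma_k(x_{1:k};y_{1:k-1})\prod_j\bar P(y_j\mid x_j).$$
Integrating out the evaluations from last to first shows that $\bar p$ has total mass at most $M^k$.

Let $p(h\mid x)$ be the density of $H$ given $X=x$, let $p(h)$ be its marginal density, and put $L=p(H\mid X)/p(H)$. Then $I(X;H)=\mathbb E\log L$ and $\mathbb EL\le\mathbb E[\bar p(H)/p(H)]\le M^k$. We use four facts.

- By Jensen's inequality, $I(X;H)\le k\log M$.
- Every allowed $w$ has $\mathbb E[w_H(X)/L]\le1$. Hence $\mathbb E\log w_H(X)\le I(X;H)$.
- The choice $w_h(x)=\min\{p(h\mid x)/p(h),e^B\}$ has $\mathbb E\log w_H(X)\ge I(X;H)-e^{-B}M^k$, because $\log_+z\le z$.
- If the belief is $\eta$-diffuse, then $\mathbb Eb\le\int\bar p(h)\sum_j\pi(x_j\in G_\theta)\le k\eta M^k$.

If the belief is not $\eta$-diffuse, one evaluation hits with probability greater than $\eta$. The choice $w=1$ then has value at least $B\eta$. Altogether,
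$$\min\{B\eta,\ J_k(\eta)-e^{-B}M^k\}\le\Gamma(k,B)\le J_k(\eta)+Bk\eta M^k .$$
On the right let $\eta\to0$. On the left let $B\to\infty$ and then $\eta\to0$. This gives $\sup_B\Gamma(k,B)=J_k$, so $C=\sup_kJ_k/k$.

If $\eta$-diffuse beliefs exist for every $\eta>0$, then $C\le\log M$, and Theorem 3.3 gives the last two rows of the table. Otherwise $C=\infty$, and for some $\eta>0$ every belief has a supported design that is acceptable with probability greater than $\eta$. Apply Lemma A.2 with $k=1$ and payoff $b$. For each generator, this gives a random design that is acceptable with probability at least $\eta$ under every $\theta\in\Theta_0$. Independent repetition gives $T^\star(\varepsilon)\le\lceil(\log4)/\eta\rceil$. ∎

*Proof of Corollary 4.1.* Draw $n=\lceil\log(4/\delta)/\varepsilon\rceil$ samples. With probability at least $1-\delta/4$, one of them has $f\ge v$. The rest of the argument holds conditionally on each such sample, whose empirical law is a finitely supported generator with target mass at least $1/n$.

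Fix $c'\in(c,C_\gamma)$ and apply Theorem 3.3(b) to this generator. For small $\varepsilon$, with probability at least $1-\delta/4$, at least a fraction $a$ of the first $\lfloor(\log n)/c'\rfloor$ evaluations have $f\ge v-\gamma$.

Choose $m=\lceil\log(4/\delta)/a\rceil$ of these evaluations uniformly with replacement. With probability at least $1-\delta/4$, one of the chosen designs is acceptable. Evaluate each of them afresh $1+\lceil8\sigma^2\log(8m/\delta)/(\gamma'-\gamma)^2\rceil$ times. With probability at least $1-\delta/4$, all the sample means are accurate to within $(\gamma'-\gamma)/2$. The design with the largest sample mean then has $f\ge v-\gamma'$.

The total number of evaluations is $(\log n)/c'+O(1)$, which is at most $\log(1/\varepsilon)/c$ for small $\varepsilon$. ∎
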